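# Two Classes vs. Three under Massart Noise: A Statistical Query Lower Bound for Linear Classifiers and a One-vs-All Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Agarwal (2020) showed that, on noise-free data, one-vs-all surrogates become consistent for linear multiclass classifiers when they are minimized over suitable piecewise linear scoring functions. We ask whether any choice of surrogate and scoring class gives an efficient method under Massart noise, where each label is corrupted with an instance-dependent probability of at most $\eta<1/2$. With two classes, error $\eta+\epsilon$ is attainable in polynomial time. We prove that for statistical query (SQ) algorithms this fails with three classes. For every fixed $\eta\in(0,1/2)$, all sufficiently small $\epsilon$, and all dimensions $d\ge1/\epsilon$, reaching error $\eta+\epsilon$ has SQ complexity $d^{\Omega(\sqrt{\log(1/\epsilon)})}$, even with margin $1/d$. The same bound holds for intersections of two halfspaces.

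We then identify the cause. Consider classifiers that apply a fixed polyhedral partition to a fixed number of affine scores, on data with a margin. If some one-vs-all region is not the positive set of a product of affine functions, then no SQ algorithm of polynomial complexity reaches error $\eta+\epsilon$. If every region has this form, and there are two classes or $\eta<1/3$, then a polynomial-time SQ algorithm does. The lower bounds cover every surrogate and scoring class that is optimized through inexact population gradients. They concern the regime $\epsilon\to0$ and do not exclude polynomial time for each fixed $\epsilon$.

## 1 Introduction and Background

Calibrated surrogates are Bayes consistent when minimized over all measurable scoring functions (Zhang, 2004; Tewari and Bartlett, 2007). In practice the scoring class is restricted, and one asks instead for $\mathcal H$-consistency: convergence to the best error in a target class $\mathcal H$ (Long and Servedio, 2013; Awasthi et al., 2022).

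For the class $\mathcal H_{\rm lin}$ of linear classifiers, one-vs-all surrogates over linear scores can fail even without noise. The reason is that the region of a class is an intersection of halfspaces, which one linear score cannot describe. Zhang and Agarwal (2020) removed this obstacle by using the scores

$$f_y(\mathbf x)=\min_{y'\ne y}\big\{(\mathbf w_y-\mathbf w_{y'})^\top\mathbf x+b_y-b_{y'}\big\}. \tag{1}$$

Their guarantee assumes that a linear classifier predicts every label correctly.

A natural next case is Massart noise (Massart and Nédélec, 2006), in which a linear classifier predicts the label of each instance with probability at least $1-\eta>1/2$. The Bayes classifier is then still linear, so Bayes consistency and $\mathcal H_{\rm lin}$-consistency ask for the same thing. Polynomially many samples suffice, and the remaining question is computational.

For two classes, Diakonikolas, Gouleakis and Tzamos (2019) showed that error $\eta+\epsilon$ is attainable in polynomial time under every marginal distribution; see also Chen et al. (2020) and Chandrasekaran et al. (2024). For efficient SQ algorithms this is essentially the best possible guarantee (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). Can a well-chosen surrogate and scoring class deliver it for more classes?

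We show that they cannot in the SQ model, and that the obstacle is the shape of the one-vs-all regions. A nonlinear scoring class bypasses this obstacle on noise-free data. At any positive Massart noise rate, it becomes a computational barrier.

1. **Three classes (Theorem 2).** For fixed $\eta\in(0,1/2)$, small $\epsilon$ and $d\ge1/\epsilon$, learning three-class linear classifiers with margin $1/d$ to error $\eta+\epsilon$ has SQ complexity $d^{\Omega(\sqrt{\log(1/\epsilon)})}$.
2. **A dichotomy (Theorem 3).** For a fixed polyhedral decision rule and $0<\eta<1/3$, SQ learning to error $\eta+\epsilon$ is polynomial in $d$, $1/\epsilon$ and the inverse margin if and only if every class region is a parity of halfspaces. The hardness half holds for all $\eta\in(0,1/2)$. With two labels, both halves do.
3. **Surrogates (Corollary 4).** For three-class linear classifiers under Massart noise, no surrogate and scoring class can have both a dimension-independent consistency bound and a polynomial-cost minimization procedure that uses only inexact population risks and gradients.

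**Related work.** The closest result is due to Diakonikolas, Ma, Ren and Tzamos (2025). They prove superpolynomial SQ lower bounds for three-class linear classification under class-conditional noise. In their instances, one row of the noise matrix is a convex combination of the others. This forces some class to have noise rate at least $1/2$, so the instances do not satisfy the Massart condition. As they note, the noise-free problem is efficiently SQ learnable, and a known, well-conditioned noise matrix can be inverted.

The binary lower bounds of Chen et al. (2020), Diakonikolas and Kane (2022) and Nasser and Tiegel (2022) concern error below $\eta$. We are not aware of an earlier published lower bound for reaching $\eta+\epsilon$ with linear classifiers and a fixed number of classes. Recent noise-tolerant multiclass algorithms make assumptions on the marginal (Adhikari and Zeng, 2026; Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026).

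Intersections of two halfspaces have large threshold degree (Minsky and Papert, 1969; O'Donnell and Servedio, 2010; Sherstov, 2013) and exponential dimension complexity (Bun and Juvekar, 2026). These results rule out fixed feature maps, but not adaptive algorithms. The noise-free SQ lower bounds of Tiegel (2024) are superpolynomial only when the number of halfspaces grows.

Several of our tools are established ones. Dachman-Soled et al. (2015) use duality to obtain SQ lower bounds for agnostic learning, and Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2022) do so for Massart halfspaces. Our algorithm is a form of multicalibration (Hébert-Johnson et al., 2018), and is related to the split-and-merge method of Chen et al. (2020). The main new step is Lemma 1. It turns a failure of one-vs-all polynomial representation into hardness at the nominal noise rate $\eta$.

**Organization.** Section 2 fixes the model. Sections 3, 4 and 5 present the three results above, and Section 6 lists open questions. All proofs are in the appendix.

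**Notation.** We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Norms of vectors are Euclidean, and the degree of a polynomial is its total degree.

## 2 Formal Setup: Massart Noise, Polyhedral Classifiers, and Statistical Queries

Instances lie in the unit ball of $\mathbb R^d$ and labels in $[n]$. The error of a classifier $h$ is $\mathrm{er}^{\text{0-1}}_D[h]=\mathbf P_{(X,Y)\sim D}(h(X)\ne Y)$.

**Massart noise.** A distribution $D$ is *$\eta$-Massart with target $h^*$* if, almost surely,

$$\mathbf P\big(Y\ne h^*(X)\mid X\big)\le\eta .$$

The noise rate and the distribution of the wrong labels may depend on $X$ arbitrarily. For $\eta<1/2$, the target is Bayes optimal and has error at most $\eta$.

**Polyhedral classifiers.** Let $\ell_1,\dots,\ell_m$ be nonconstant affine functions on $\mathbb R^k$ whose zero sets are distinct hyperplanes. A *polyhedral link* $g$ assigns a label in $[n]$ to each open cell of this arrangement. Its *class regions* are the sets $g^{-1}(y)$, and it defines the class

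$$\mathcal H_g=\big\{\mathbf x\mapsto g(\mathbf W\mathbf x+\mathbf b):\ \mathbf W\in\mathbb R^{k\times d},\ \mathbf b\in\mathbb R^k\big\}.$$

Taking $k=n$, the hyperplanes $z_y=z_{y'}$, and $g=\operatorname{argmax}$ gives $\mathcal H_{\rm lin}$.

Write $\ell_j(\mathbf W\mathbf x+\mathbf b)=\mathbf v_j^\top\mathbf x+c_j$. The target has *margin* $\gamma\in(0,1]$ if, almost surely,

$$|\mathbf v_j^\top X+c_j|\ \ge\ \gamma\,\|(\mathbf v_j,c_j)\|\ >\ 0\qquad\text{for all } j\in[m].$$

**Statistical queries.** An SQ algorithm (Kearns, 1998) adaptively submits functions $\phi(\mathbf x,y)\in[-1,1]$. For each one, it receives an arbitrary number within $\tau$ of $\mathbf E_D[\phi]$. If it makes at most $Q$ queries, we call $Q/\tau^2$ its *SQ complexity*. It may be randomized, use unlimited computation, and output any classifier.

The algorithm *learns $\mathcal H_g$ with margin $\gamma$ to error $\eta+\epsilon$* if the following holds. For every $\eta$-Massart distribution whose target lies in $\mathcal H_g$ and has margin $\gamma$, and for all valid answers to its queries, its output has error at most $\eta+\epsilon$ with probability at least $2/3$.

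## 3 Three-Class Linear Classifiers Are Hard for SQ Algorithms

Let $K=(K_1,\dots,K_k)$ have independent coordinates, each a sum of $r$ independent uniform signs. Let $\Gamma$ be the support of $K$. Fix a labeling $\bar h:\Gamma\to[n]$ and put $R=\bar h^{-1}(1)$. For a real function $p$ on $\Gamma$, define

$$V(p)=\mathbf E\big[\mathbf 1(K\in R)\,p(K)_-+\mathbf 1(K\notin R)\,p(K)_+\big].$$

This is the perceptron risk of $p$ as a one-vs-all score for class 1.

Given disjoint sets $S_1,\dots,S_k\subseteq[d]$ of size $r$, define the block sums $K_a(\mathbf x)=\sqrt d\sum_{i\in S_a}x_i$ on $\{\pm1/\sqrt d\}^d$. We call the classifier $\mathbf x\mapsto\bar h(K(\mathbf x))$ a *copy* of $\bar h$.

**Lemma 1.** *Let $n\ge2$, $t\ge1$, $\eta\in(0,1/2)$ and $\kappa\in(0,1]$. Suppose that*

- **(A)** $\mathbf P(K\notin R)\le e^{-2t}/25$;
- **(B)** $V(p)\ge\kappa\,\mathbf E|p(K)|$ *for every polynomial $p$ of degree at most $t$.*

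*Put $\Delta=\eta(1-2\eta)\kappa/(5n^2)$. Suppose also that $d\ge2(kr)^2$ and $(d/2)^{(t+1)/2}\ge24n/\Delta^2$. Then there is a family of $\eta$-Massart distributions on $\{\pm1/\sqrt d\}^d\times[n]$, whose targets are copies of $\bar h$, with the following property. Any SQ algorithm that reaches error at most $\eta+\Delta/2$ on each of them, with probability at least $2/3$, has*

$$Q/\tau^2\ \ge\ \frac{(d/2)^{(t+1)/2}}{6n}.$$

By duality, condition (B) gives a function that is negative on $R$, nonnegative elsewhere, and orthogonal to all polynomials of degree at most $t$. Using this function alone as the data distribution would not be enough, because the marginal could reveal the blocks $S_a$.

The noise solves this problem. We begin with a distribution that is supported on $R$, has uniform low-degree moments, and has a noise rate slightly *above* $\eta$. We then add a small multiple of the dual function. This removes wrong labels inside $R$ and adds correctly labeled points outside $R$. The noise rate falls to at most $\eta$ everywhere, while no low-degree statistic changes.

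When class 1 is a quadrant, (B) holds for every $t$ on a grid of side $2^{O(t)}$, with $\kappa=2^{-O(t^2)}$. This gives our main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that for every $\eta\in(0,1/2)$ there is an $\epsilon_0>0$ with the following property. Let $0<\epsilon<\epsilon_0$ and $d\ge1/\epsilon$. Every SQ algorithm that learns $\mathcal H_{\rm lin}$ with $n=3$ classes and margin $1/d$ to error $\eta+\epsilon$ has SQ complexity at least*

$$d^{\,c\sqrt{\ln(1/\epsilon)}}.$$

*The same bound holds for binary classification with an intersection of two halfspaces as the target.*

The bound is superpolynomial whenever $\epsilon\to0$ as $d\to\infty$, however slowly. At $\epsilon=1/d$ it is $d^{\Omega(\sqrt{\log d})}$. Adding unused classes extends it to every fixed $n\ge3$ and large $d$.

The hard targets also satisfy the usual multiclass margin condition. They can be scaled so that $\|\mathbf w_y\|\le1$ and $|b_y|\le1$, with the largest score exceeding all others by at least $1/d$.

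## 4 One-vs-All Regions Determine Efficient Learnability

Call a class region of $g$ a *parity* if, off the hyperplanes, it equals

$$\Big\{\mathbf z:\ \sigma\prod_{j\in J}\ell_j(\mathbf z)>0\Big\}\qquad\text{for some } J\subseteq[m],\ \sigma\in\{\pm1\}.$$

The empty product equals 1. The proof below shows that a class region is a parity exactly when some nonzero polynomial is nonnegative on it and nonpositive on all other cells. Parities are therefore the regions that admit a polynomial one-vs-all score.

**Theorem 3.** *Fix a polyhedral link $g$ with $n\ge2$ labels, and fix $\eta\in(0,1/2)$.*

1. *Suppose some class region of $g$ is not a parity. Then for every $a>0$ there is an $\epsilon>0$ such that, for all sufficiently large $d$, every SQ algorithm that learns $\mathcal H_g$ with margin $1/d$ to error $\eta+\epsilon$ has SQ complexity at least $d^a$.*
2. *Suppose every class region is a parity, and that $n=2$ or $\eta<1/3$. Then an SQ algorithm learns $\mathcal H_g$ with margin $\gamma$ to error $\eta+\epsilon$, with running time and SQ complexity polynomial in $d$, $1/\gamma$ and $1/\epsilon$. The degree of the polynomial depends only on $g$.*

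The first case includes argmax over three or more classes, the intersection of two halfspaces, and the majority of three halfspaces. The second includes halfspaces, parities of a fixed number of halfspaces, and every link on the real line.

## 5 Consequences for Surrogate Risk Minimization

Let $\psi$ be any surrogate, and let $\mathcal F=\{\mathbf f_\theta:\theta\in\mathbb R^P\}$ be any scoring class. Both may depend on $d$ and $\eta$, and neither need be convex. Write $\mathrm{er}^\psi_D[\mathbf f]=\mathbf E_D[\psi(Y,\mathbf f(X))]$, and let $\mathrm{er}^\psi_D[\mathcal F]$ be its infimum over $\mathcal F$.

An *inexact first-order method* accesses $D$ through $T$ adaptive calls. A call at $\theta$ returns the surrogate risk and the $P$ coordinates of the expected (sub)gradient. We assume that the corresponding per-example quantities are bounded. Each returned number may be wrong by $\tau$ times the supremum norm of its per-example quantity. The *cost* of the method is $T(P+1)/\tau^2$.

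**Corollary 4.** *Fix $\eta\in(0,1/2)$. Consider all $\eta$-Massart distributions $D$, in all dimensions $d$, whose target is a three-class linear classifier with margin $1/d$. No choice of $\psi$ and $\mathcal F$ has both of the following properties.*

1. *There is a nondecreasing function $\Phi$, independent of $d$ and $D$, with $\Phi(\alpha)\to0$ as $\alpha\downarrow0$, such that for all $\mathbf f\in\mathcal F$,*
$$\mathrm{er}^{\text{0-1}}_D[\operatorname{argmax}\circ\mathbf f]\le\eta+\Phi\big(\mathrm{er}^\psi_D[\mathbf f]-\mathrm{er}^\psi_D[\mathcal F]\big).$$
2. *For every $\alpha>0$, an inexact first-order method of cost polynomial in $d$ and $1/\alpha$ finds, with probability at least $2/3$, an $\mathbf f\in\mathcal F$ with excess surrogate risk at most $\alpha$.*

The first property is weaker than an $\mathcal H_{\rm lin}$-consistency bound, since the best linear classifier has error at most $\eta$. The corollary covers the scores (1) and any other parametrization of polynomial size.

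It does not cover single-example gradient steps with exact arithmetic, which can simulate algorithms outside the SQ model (Abbe and Sandon, 2020).

## 6 Conclusion

On noise-free data, a suitable scoring class compensates for one-vs-all regions that have no linear description. Under Massart noise, and for SQ algorithms, the shape of those regions decides whether a polyhedral classifier can be learned efficiently to the nominal noise rate, at least when $\eta<1/3$. For linear classifiers, the boundary lies between two classes and three.

Three questions remain open here.

- Is some fixed gap $\epsilon>0$ already superpolynomially hard with three classes?
- Does the lower bound extend to all polynomial-time algorithms under a standard cryptographic assumption?
- Does the positive half of Theorem 3 hold for $n\ge3$ and $1/3\le\eta<1/2$?

---

# Appendix

## A Proof of Lemma 1

*Proof.* Call a function $\omega$ on $\Gamma$ *null* if $\mathbf E[\omega(K)p(K)]=0$ for every polynomial $p$ of degree at most $t$. We use two standard facts.

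- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.22). A polynomial of degree at most $t$ in independent uniform signs satisfies $\|p\|_2\le e^t\|p\|_1$.
- **Symmetrization** (Minsky and Papert, 1969). The conditional expectation, given $K$, of a product of at most $t$ of the underlying signs is a polynomial in $K$ of degree at most $t$. So a null function, viewed as a function of the signs, has no Fourier coefficient of degree at most $t$.

The proof has three parts. We construct two kinds of null functions, combine them into a Massart distribution, and then hide that distribution among the $d$ coordinates.

**Part 1: null functions.** We first claim that there is a null function $\omega$ with

$$-1\le\omega\le-\kappa\ \text{ on }R,\qquad 0\le\omega\le1\ \text{ off }R. \tag{2}$$

The functions satisfying (2) form a compact convex set. Suppose it misses the subspace of null functions. By separation, there is a polynomial $p$ of degree at most $t$ with $\mathbf E[\omega p]<0$ for every $\omega$ satisfying (2).

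Take $\omega=-1$ on $R\cap\{p<0\}$, $\omega=-\kappa$ on the rest of $R$, and $\omega=\mathbf 1(p>0)$ off $R$. By (B),

$$\mathbf E[\omega p]=V(p)-\kappa\,\mathbf E[\mathbf 1_R\,p_+]\ge0 .$$

This is a contradiction, which proves the claim.

Next we claim:

> $(\ast)$ If $\sigma$ vanishes on $R$ and $|\sigma|\le1$, then there is a function $\xi$ supported on $R$, with $|\xi|\le1/4$, such that $\sigma+\xi$ is null.

For $p$ of degree at most $t$, Cauchy–Schwarz, hypercontractivity and (A) give

$$\mathbf E[\mathbf 1_{R^c}|p|]\le\mathbf P(K\notin R)^{1/2}\,e^t\,\mathbf E|p|\le\tfrac15\mathbf E|p| .$$

If $(\ast)$ failed, separation would give such a $p$ with $\mathbf E[(\sigma+\xi)p]<0$ for every admissible $\xi$. But the choice $\xi=\frac14\mathbf 1_R\operatorname{sign}(p)$ gives

$$\mathbf E[(\sigma+\xi)p]\ge\tfrac14\cdot\tfrac45\,\mathbf E|p|-\tfrac15\mathbf E|p|=0 .$$

This proves $(\ast)$.

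**Part 2: a Massart distribution.** Apply $(\ast)$ to $\sigma=-\mathbf 1_{R^c}$ and put $B=1+\sigma+\xi$. Then $B-1$ is null, $B=0$ off $R$, and $3/4\le B\le5/4$ on $R$.

For each $y\ge3$, apply $(\ast)$ to $\sigma=\omega\,\mathbf 1(\bar h=y)$, and call the resulting null function $\omega_y$. Put $\omega_2=\omega-\sum_{y\ge3}\omega_y$. The functions $\omega_2,\dots,\omega_n$ are null and sum to $\omega$. Each satisfies

$$\omega_y=\omega\,\mathbf 1(\bar h=y)\ \text{ off }R,\qquad|\omega_y|\le n\ \text{ on }R .$$

Let $s=\eta/(2n^2)$. Let $\pi_1=1-\eta-\Delta$, and let $\pi_y=(\eta+\Delta)/(n-1)$ for $y\ge2$. Define

$$\rho_1=\pi_1B,\qquad\rho_y=\pi_yB+s\,\omega_y\quad(y\ge2).$$

These functions are nonnegative. Off $R$ this follows from (2). On $R$, for $y\ge2$,

$$\pi_yB\ge\frac{3\eta}{4(n-1)}\ge sn\ge s|\omega_y| .$$

Each $\rho_y-\pi_y$ is null, so $\mathbf E\rho_y=\pi_y$. Also $\sum_y\rho_y=B+s\omega\le5/4$. Hence $\mathbf P(K=\mathbf k)\rho_y(\mathbf k)$ defines a probability distribution on $\Gamma\times[n]$.

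This distribution is $\eta$-Massart with target $\bar h$. Off $R$, only the label $\bar h(\mathbf k)$ can have positive mass. On $R$, the required inequality $\rho_1\ge(1-\eta)\sum_y\rho_y$ is equivalent to

$$\Delta B\le(1-\eta)\,s\,|\omega| .$$

It holds because $B\le5/4$, $|\omega|\ge\kappa$, $1-\eta>1/2$ and $\Delta\le\frac25s\kappa$.

**Part 3: hiding the blocks.** We combine the set system of Nisan and Wigderson (1994) with an orthogonality argument in the style of Blum et al. (1994).

Put $N=kr$. By Bertrand's postulate there is a prime $q$ with $d/(2N)\le q\le d/N$. Since $d\ge2N^2$, we have $q\ge N$ and $q\ge\sqrt{d/2}$. Choose $N$ distinct elements $i_1,\dots,i_N$ of $\mathbb F_q$, and identify $Nq$ of the $d$ coordinates with $[N]\times\mathbb F_q$.

For each polynomial $f$ over $\mathbb F_q$ of degree at most $t$, let

$$S^f=\{(j,f(i_j)):j\in[N]\}.$$

There are $M=q^{t+1}\ge(d/2)^{(t+1)/2}$ such polynomials, and $|S^f\cap S^{f'}|\le t$ whenever $f\ne f'$. Split $S^f$ into $k$ consecutive blocks of size $r$, with block sums $K^f(\mathbf x)$.

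On $\{\pm1/\sqrt d\}^d\times[n]$, define

$$D_f(\mathbf x,y)=2^{-d}\rho_y(K^f(\mathbf x)),\qquad D_0(\mathbf x,y)=2^{-d}\pi_y .$$

By Part 2, each $D_f$ is $\eta$-Massart and its target is a copy of $\bar h$.

Under $D_0$, the label is independent of the instance. Since $\eta+\Delta\le1/2$, the largest of the $\pi_y$ is $\pi_1$. So every classifier has error at least $\eta+\Delta$ under $D_0$.

Use the inner product $\langle F,G\rangle=\sum_y\mathbf E_{\mathbf x}[F(\mathbf x,y)G(\mathbf x,y)]$, with $\mathbf x$ uniform. Put

$$G_f(\mathbf x,y)=\rho_y(K^f(\mathbf x))-\pi_y .$$

By symmetrization, the Fourier expansion of $G_f(\cdot,y)$ involves only subsets of $S^f$ of size greater than $t$. The functions $G_f$ are therefore pairwise orthogonal. Moreover,

$$\langle G_f,G_f\rangle\le\mathbf E\Big[\Big(\sum_y\rho_y\Big)^2\Big]\le\tfrac54<2 .$$

Every query $\phi$ has $\langle\phi,\phi\rangle\le n$. Bessel's inequality now gives

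$$\sum_f\big(\mathbf E_{D_f}\phi-\mathbf E_{D_0}\phi\big)^2=\sum_f\langle\phi,G_f\rangle^2\le2n. \tag{3}$$

Fix the random bits of the algorithm, and answer each query by its expectation under $D_0$. Let $h$ be the output. Call $f$ *exposed* if either of the following holds:

- some answer differs from the expectation under $D_f$ by more than $\tau$;
- $\big|\mathrm{er}^{\text{0-1}}_{D_f}[h]-\mathrm{er}^{\text{0-1}}_{D_0}[h]\big|\ge\Delta/2$.

Apply (3) to the $Q$ queries and to $\phi(\mathbf x,y)=\mathbf 1(h(\mathbf x)\ne y)$. At most $2nQ/\tau^2+8n/\Delta^2$ polynomials $f$ are exposed.

For $D_f$, consider the valid oracle that returns the expectation under $D_0$ whenever this is allowed, and the exact expectation otherwise. If $f$ is not exposed, the algorithm outputs the same $h$ against this oracle, and $h$ has error greater than $\eta+\Delta/2$ under $D_f$.

So the algorithm succeeds only on exposed $f$. Averaging over its random bits gives

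$$\tfrac23M\le2nQ/\tau^2+8n/\Delta^2 .$$

Since $M\ge24n/\Delta^2$, we conclude that $Q/\tau^2\ge M/(6n)$. $\square$

## B Proof of Theorem 2

We need a quantitative version of the fact that a quadrant has no low-degree sign representation. The following argument adapts Sherstov's (2013) reduction from intersections to rational approximation so that it tolerates additive errors. It uses geometrically spaced nodes, as in Newman (1964). All implicit constants in this section are absolute.

**Lemma 5.** *Let $t\ge1$, $\lambda=121$ and $Z=\{\pm\lambda^j:0\le j\le2t\}$. Let $F(u,v)$ be a polynomial of degree at most $t$, and let $\delta\ge0$. Suppose that $F\ge-\delta$ at the points of $Z^2$ with $u,v<0$, and that $F\le\delta$ at all other points of $Z^2$. Then for every $T\ge\lambda^{2t}$,*

$$|F(u,v)|\le2^{O(t^2)}\,T^{2t}\,\delta\qquad\text{whenever }|u|,|v|\le T .$$

*Proof.* We first build a distribution under which nonnegative polynomials have comparable means on the two sides of zero. We then apply it in each variable.

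**Part 1.** Define

$$\Pi(z)=\prod_{j=0}^{2t}(z^2-\lambda^{2j}),\qquad A(z)=\prod_{i=0}^{2t-1}(z-\lambda^{i+1/2}),\qquad\beta(z)=\frac{A(z)}{\Pi'(z)}\quad(z\in Z).$$

The roots of $\Pi$ are the $4t+2$ points of $Z$. By Lagrange interpolation, $\sum_{z\in Z}P(z)/\Pi'(z)=0$ for every polynomial $P$ of degree at most $4t$. Hence

$$\sum_{z\in Z}\beta(z)f(z)=0\qquad\text{whenever }\deg f\le2t. \tag{4}$$

Both $A(\lambda^j)$ and $\Pi'(\lambda^j)$ have sign $(-1)^{2t-j}$, so $\beta(\lambda^j)>0$. Since $|\Pi'|$ is even,

$$\frac{|\beta(-\lambda^j)|}{\beta(\lambda^j)}=\prod_{i=0}^{2t-1}\frac{1+\lambda^{-|j-i-1/2|}}{1-\lambda^{-|j-i-1/2|}}\le\prod_{a\ge0}\left(\frac{1+11^{-(2a+1)}}{1-11^{-(2a+1)}}\right)^2<\frac32 .$$

Let $U$ take the value $\lambda^j$ with probability proportional to $\beta(\lambda^j)$, for $0\le j\le2t$. Each of $|A(\lambda^j)|$ and $|\Pi'(\lambda^j)|$ lies between $1$ and $2^{O(t^2)}$. So each value of $U$ has probability at least $2^{-O(t^2)}$.

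Suppose that $\deg f\le2t$ and $f\ge0$ on $Z$. Applying (4) to $f(z)$ and to $f(-z)$ gives

$$\tfrac23\,\mathbf Ef(U)\le\mathbf Ef(-U)\le\tfrac32\,\mathbf Ef(U). \tag{5}$$

Write $\|f\|_\pm=(\mathbf Ef(\pm U)^2)^{1/2}$. For any $f$ of degree at most $t$, applying (5) to $f^2$ shows that $\|f\|_+$ and $\|f\|_-$ are within a factor $\sqrt{3/2}$ of each other.

**Part 2.** Put $G=\delta-F$. On $Z^2$, we have $G\ge0$ if either coordinate is positive, and $G\le2\delta$ if both are negative. Define the polynomials

$$G_+(u)=\mathbf E\,G(u,U),\qquad G_-(u)=\mathbf E\,G(u,-U).$$

They have degree at most $t$, and $G_+\ge0$ on $Z$.

For positive $u\in Z$, the polynomial $G(u,\cdot)$ is nonnegative on $Z$. So (5) gives $|G_+(u)-G_-(u)|\le\frac12G_+(u)$.

For negative $u\in Z$, we have $G_-(u)\le2\delta$. So $0\le G_+(u)\le|G_+(u)-G_-(u)|+2\delta$.

Combining these bounds,

$$\begin{aligned}\|G_+\|_-&\le\|G_+-G_-\|_-+2\delta\\&\le\sqrt{3/2}\,\|G_+-G_-\|_++2\delta\\&\le\tfrac12\sqrt{3/2}\,\|G_+\|_++2\delta\\&\le\tfrac34\|G_+\|_-+2\delta .\end{aligned}$$

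Thus $\|G_+\|_-\le8\delta$, and so $\|G_+\|_+\le10\delta$. If $U'$ is an independent copy of $U$, then $\mathbf E\,G(U',U)\le10\delta$.

The polynomial $G$ is nonnegative on the support of $(U',U)$, and each point of that support has probability at least $2^{-O(t^2)}$. Therefore

$$0\le G(\lambda^i,\lambda^j)\le2^{O(t^2)}\delta\qquad(0\le i,j\le2t).$$

Finally, interpolate $G$ in each variable at the nodes $1,\lambda,\dots,\lambda^t$. The nodes are at least $1$ apart, so each Lagrange basis polynomial is at most $(2T)^t$ in absolute value on $[-T,T]$. This gives the stated bound for $G$, and hence for $F$. $\square$

*Proof of Theorem 2.* Fix $t\ge1$ and put

$$L=121^{2t},\qquad r=4L^2,\qquad\vartheta=(10t+1)L,\qquad k=2 .$$

The coordinates of $K$ are even integers and $\vartheta$ is odd. Let $\bar h(K)$ be the index of the largest of the three scores

$$0,\qquad K_1-\vartheta,\qquad K_2-\vartheta-\tfrac12 .$$

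Then $R=\{K_1<\vartheta,\ K_2<\vartheta\}$.

**Margin.** Every copy of $\bar h$ is a linear classifier, and any two of its scores differ by at least $1/2$. For $d\ge12r$, the coefficient vector of each score difference, including its constant term, has norm at most $\sqrt{3rd}$. So the margin is at least $1/(2\sqrt{3rd})\ge1/d$. Dividing all scores by $\sqrt{rd}$ gives the normalization stated after the theorem.

**Condition (A).** By Hoeffding's inequality,

$$\mathbf P(K\notin R)\le2e^{-\vartheta^2/(2r)}=2e^{-(10t+1)^2/8}\le e^{-2t}/25 .$$

**Condition (B).** For $z\in Z$, the number $\vartheta+z$ is an even integer between $0$ and $(5t+1)\sqrt r\le r$. For even $a$ with $|a|\le r$, we have

$$\mathbf P(K_1=a)\ge\frac{e^{-a^2/r}}{r+1}.$$

This follows from the lower bound on the probability of a type class (Cover and Thomas, 2006, Theorem 11.1.4), because relative entropy is at most the $\chi^2$-divergence. So every point $(\vartheta+u,\vartheta+v)$ with $u,v\in Z$ has probability at least $2^{-O(t^2)}$.

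Let $p$ have degree at most $t$, and put $F(u,v)=p(\vartheta+u,\vartheta+v)$. By the definition of $V$, the hypotheses of Lemma 5 hold with $\delta=2^{O(t^2)}V(p)$. Taking $T=2r=2^{O(t)}$ gives

$$\max_\Gamma|p|\le2^{O(t^2)}V(p).$$

So (B) holds with $\kappa=2^{-Ct^2}$ for an absolute constant $C\ge1$.

**Choice of $t$.** Let $t=\big\lfloor\sqrt{\log_2(1/\epsilon)/(2C)}\big\rfloor$, so that $\kappa\ge\sqrt\epsilon$. If $\epsilon$ is small enough in terms of $\eta$, then

$$t\ge7,\qquad\Delta/2\ge\epsilon,\qquad2(2r)^2=2^{O(t)}\le1/\epsilon\le d .$$

In particular $\Delta\ge2/d$. For small $\epsilon$ this gives

$$72/\Delta^2\le18d^2\le(d/2)^4\le(d/2)^{(t+1)/2}.$$

Lemma 1 therefore applies with $n=3$. It gives $Q/\tau^2\ge(d/2)^{(t+1)/2}/18\ge d^{t/4}$, which is the claimed bound.

For intersections of two halfspaces, merge labels 2 and 3 of $\bar h$. Conditions (A) and (B) depend only on $R$, so Lemma 1 applies in the same way with $n=2$. $\square$

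## C Proof of Theorem 3

*Proof.* We prove the two statements in turn.

**Part 1: the lower bound.** Relabel the classes so that $g^{-1}(1)$ is not a parity. This region is then nonempty. Choose a point $\mathbf z_0$ in it, and a number $b>0$ such that the open box $\mathcal B=\mathbf z_0+(-b,b)^k$ meets every facet of the arrangement.

After a small perturbation of $\mathbf z_0$, none of the points $\mathbf z_0+b\,\mathbf k/r$, with $\mathbf k\in\mathbb Z^k$ and $r\in\mathbb N$, lies on a hyperplane of the arrangement. Such a perturbation exists because the excluded values of $\mathbf z_0$ have measure zero.

We claim that no nonzero polynomial $p$ is nonnegative on $g^{-1}(1)\cap\mathcal B$ and nonpositive on the other cells within $\mathcal B$.

Suppose that $p$ is such a polynomial. For each $j$, write $p=\ell_j^{e_j}p_j$, where $\ell_j$ does not divide $p_j$. Then $p_j$ does not vanish identically on the hyperplane $\{\ell_j=0\}$. So every facet in that hyperplane contains a point of $\mathcal B$ at which $p_j\ne0$. Near this point, $p$ is nonzero off the hyperplane, and it changes sign across the hyperplane exactly when $e_j$ is odd.

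It follows that membership in $g^{-1}(1)$ changes across a facet in $\{\ell_j=0\}$ exactly when $e_j$ is odd. The sign of $\prod_{j:\,e_j\text{ odd}}\ell_j$ changes across the same facets. Any two cells are joined by a chain of cells that share facets, so $g^{-1}(1)$ is a parity. This contradiction proves the claim.

Now fix $t\ge1$ with $(t+1)/2>a$, and define

$$\bar h(K)=g(\mathbf z_0+bK/r).$$

By the law of large numbers, (A) holds for all large $r$.

For all large $r$, we also have $V(p)>0$ for every nonzero polynomial $p$ of degree at most $t$. Suppose otherwise. Then for infinitely many $r$ there is a nonzero $p_r$ with $V(p_r)=0$. Express $p_r$ in the variable $\mathbf z=\mathbf z_0+bK/r$, normalize its coefficient vector, and pass to a convergent subsequence. The limit is nonzero. Every point of $\mathcal B$ in an open cell is a limit of grid points from the same cell, so the limit polynomial contradicts the claim.

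Fix one such large $r$. By compactness of the unit sphere in the space of polynomials of degree at most $t$, condition (B) holds for some $\kappa\in(0,1]$. Put $\epsilon=\Delta/2$.

Every copy of $\bar h$ lies in $\mathcal H_g$. On the finite grid, each $|\ell_j|$ is bounded below by a positive constant, while $\|(\mathbf v_j,c_j)\|=O(\sqrt d)$. These constants do not depend on $d$, so the margin is at least $1/d$ for large $d$. For large $d$, Lemma 1 now gives SQ complexity at least $d^a$.

**Part 2: the algorithm.** Assume $\epsilon\le1$. Let $\eta_0=1/2$ if $n=2$, and let $\eta_0=1/3$ otherwise. Put

$$\zeta=\min\{\epsilon/3,\ \eta_0-\eta\},\qquad A=(d+1)^{m/2},\qquad\alpha=\frac{\zeta\gamma^m}{8nA},$$

$$M=(1+1/\alpha)^n,\qquad\beta=\frac{\alpha\epsilon}{6M}.$$

The algorithm maintains a function $\hat p$ with values in $[0,1]^n$, initially zero. Rounding each coordinate of $\hat p(\mathbf x)$ down to a multiple of $\alpha$ partitions the instances into at most $M$ sets, which we call *bins*.

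For every bin $C$, label $y$ and monomial $u$ of degree at most $m$, the algorithm estimates

$$e(C,y,u)=\mathbf E\big[\mathbf 1(X\in C)\,\big(\mathbf 1(Y=y)-\hat p_y(X)\big)\,u(X)\big]$$

to within $\beta/2$. If some estimate has absolute value at least $3\beta/2$, let $\sigma$ be its sign. The algorithm then replaces $\hat p_y$ by $\hat p_y+\sigma\beta\,\mathbf 1_C\,u$, clips the result to $[0,1]$, recomputes the bins, and repeats. Otherwise it stops. On each final bin, it predicts a label with the largest rounded coordinate.

*Complexity.* Since $|u|\le1$, each update decreases $\sum_y\mathbf E(\mathbf 1(Y=y)-\hat p_y(X))^2$ by at least $2\beta^2-\beta^2=\beta^2$. This quantity starts at 1, so there are at most $\beta^{-2}$ updates. The function $\hat p$ can be evaluated by replaying them. For fixed $g$ and $\eta$, all costs are polynomial in $d$, $1/\gamma$ and $1/\epsilon$.

*Correctness.* At termination, $|e(C,y,u)|\le2\beta$ for all $C$, $y$ and $u$. The bins of probability less than $2\beta/\alpha$ have total probability at most $2M\beta/\alpha=\epsilon/3$.

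Fix any other bin $C$. Let $\bar p$ be its rounded value, and put $\pi_y=\mathbf P(Y=y\mid X\in C)$. For all $y$ and $u$,

$$\big|\mathbf E[(\mathbf 1(Y=y)-\bar p_y)\,u(X)\mid X\in C]\big|\le2\alpha .$$

Taking $u=1$ gives $|\pi_y-\bar p_y|\le2\alpha$. Therefore

$$\big|\mathbf E[(\mathbf 1(Y=y)-\pi_y)\,u(X)\mid X\in C]\big|\le4\alpha. \tag{6}$$

We claim that $\max_y\pi_y\ge1-\eta-\zeta$. Suppose not. Write $\pi(S)=\sum_{y\in S}\pi_y$. Then some set $S$ of labels satisfies

$$\eta+\zeta\le\pi(S)\le1-\eta-\zeta. \tag{7}$$

Indeed, if some $\pi_y\ge\eta+\zeta$, take $S=\{y\}$. This case always occurs when $n=2$. Otherwise every $\pi_y<\eta+\zeta\le1/3$. Adding labels one at a time until their total first reaches $1/3$ then gives $1/3\le\pi(S)<2/3$, which implies (7).

The class regions are disjoint, so the indicator of $g^{-1}(S)$ is the sum modulo 2 of their indicators. Hence $g^{-1}(S)$ is also a parity. There are therefore a set $J\subseteq[m]$ and a sign such that

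$$P_S(\mathbf x)=\pm\prod_{j\in J}\frac{\mathbf v_j^\top\mathbf x+c_j}{\|(\mathbf v_j,c_j)\|}$$

is almost surely at least $\gamma^m$ when $h^*(X)\in S$, and at most $-\gamma^m$ otherwise.

By the Massart condition and (7), the difference $\mathbf P(Y\in S\mid X)-\pi(S)$ is at least $\zeta$ in the first case and at most $-\zeta$ in the second. Thus

$$\mathbf E\big[(\mathbf 1(Y\in S)-\pi(S))\,P_S(X)\mid X\in C\big]\ge\zeta\gamma^m .$$

On the other hand, the absolute values of the coefficients of $P_S$ sum to at most $A$. By (6), the same expectation is at most $4\alpha nA=\zeta\gamma^m/2$. This contradiction proves the claim.

The label predicted on $C$ is therefore correct with conditional probability at least $1-\eta-\zeta-4\alpha$. Adding the small bins, the total error is at most

$$\eta+\zeta+4\alpha+\epsilon/3\le\eta+\epsilon .\qquad\square$$

## D Proof of Corollary 4

*Proof.* After rescaling, each call of an inexact first-order method consists of $P+1$ statistical queries of tolerance $\tau$. So the cost of the method bounds its SQ complexity.

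Suppose that both properties hold, with cost at most $C(d/\alpha)^a$ for constants $C$ and $a$. Choose $\epsilon<\epsilon_0$ so small that $c\sqrt{\ln(1/\epsilon)}>a$, where $c$ and $\epsilon_0$ are as in Theorem 2. Then choose $\alpha>0$ with $\Phi(\alpha)\le\epsilon$. Neither choice depends on $d$.

Running the method and taking the argmax of its output learns $\mathcal H_{\rm lin}$ with margin $1/d$ to error $\eta+\epsilon$. Its SQ complexity is $O(d^a)$, which contradicts Theorem 2 for large $d$. $\square$
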